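# Exact Efficiency of Breiman's Random Forests – Application to Optimal Rebalancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random forests are often trained on rebalanced data and then debiased. We determine what this gains when the trees follow Breiman's greedy rule and all methods use the same sample. In a sparse model with a weak signal, every combination of an impurity and a resampling or weighting scheme has an explicit efficiency $\mathcal E\in(0,1]$. The trees start to use the informative features at a sharp threshold. For a step signal, this threshold is $1/\mathcal E$ times the information-theoretic one. When the dimension grows faster than any power of the sample size $n$, we also find the limiting risk of the debiased forest, which depends on the method only through $n\mathcal E$.

Entropy is the only impurity that is efficient at every class proportion, and rebalancing always harms it. The Gini impurity has efficiency $L/\sinh L$, where $L$ is the logarithm of the imbalance ratio. Class weights make it fully efficient if and only if they move the minority proportion from $p$ to $(1+p)/3$. The best undersampling target is $0.287\ldots$. Above the threshold for a step signal, a central limit theorem shows that all schemes have the same variance, so the gain comes entirely from the choice of splits.

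## 1 Introduction

### 1.1 Motivation and context

Let $Y\in\{0,1\}$ be a label, $X$ a vector of $d$ features, and
$$\mu(\mathbf x)=\mathbb P(Y=1\mid X=\mathbf x).$$
When $p=\mathbb P(Y=1)$ is small, the trees of a random forest (Breiman, 2001) are often given rebalanced data. One discards majority observations, or repeats or upweights minority ones, until the minority has proportion $p'$, usually $1/2$. A correction of the odds then turns the output into an estimate of $\mu$.

Mayala, Scornet, Tillier and Wintenberger (2025) asked whether this is worth doing. They proved central limit theorems for centered forests, and found that rebalancing followed by debiasing multiplies the variance by $O(p)$ (their Theorem 3.5).

That result leaves the practical question open for two reasons. Centered trees choose their splits without looking at the data. Moreover, both forests receive $n$ independent observations, whereas a balanced subsample of the original data has only about $2np$. Their experiments nevertheless suggest a benefit for Breiman's forests. Other experiments find that undersampling helps in high dimension (Blagus and Lusa, 2010), or that rebalancing is usually unnecessary (Sakho et al., 2024).

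We ask whether rebalancing improves Breiman's forest on the same data, by what factor, and whether $1/2$ is the right target. As in the classical theory of relative efficiency, we compare methods on weak signals, where these questions have exact answers.

Sections 1.2 and 1.3 describe the contributions and earlier work. Section 2 defines the efficiency and states the threshold and risk theorems. Section 3 applies them to rebalancing, and Section 4 evaluates the formulas. Proofs are in Appendices A to D.

### 1.2 Main contributions

We treat a general convex splitting criterion together with general class-dependent random weights. This covers subsampling, the bootstrap, undersampling, random oversampling, class weights and balanced forests. To each method we attach a number $\mathcal E$ that does not depend on the signal.

Theorem 2.3 gives a sharp threshold in terms of $n\mathcal E$. Below it, predictions do not involve the informative features, however many features are examined at each node. Above it, the root splits on an informative feature when all features are examined. Proposition 2.4 shows that $\mathcal E=1$ is the information-theoretic limit for a step signal. Theorem 2.5 gives the limiting risk of the debiased forest for general signals and any number of trees.

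We then optimize $\mathcal E$. Theorem 3.1 characterizes entropy. Theorem 3.2 finds the best class weights and the best undersampling ratio for Gini. As $p\to0$, optimal weights multiply the effective sample size of a Gini forest by a factor equivalent to $1/(2p\log(1/p))$. A gain of the order suggested by Mayala et al. (2025) is therefore real on the same data, up to a logarithm. Theorem 3.3 shows that it is not a reduction of asymptotic variance.

To our knowledge, these are the first exact sample-size comparisons of impurities and rebalancing schemes for greedy forests.

### 1.3 Related Work

**Greedy trees in high dimension.** Sample sizes of order $\log d$ suffice for screening with stumps (Kazemitabar et al., 2017; Klusowski and Tian, 2021). Chi et al. (2022) and Klusowski and Tian (2024) prove high-dimensional consistency. These upper bounds do not compare impurities or sampling schemes. Tan et al. (2024) obtain lower bounds for binary features by comparing relevant and irrelevant coordinates, and our symmetry argument is in that spirit. The preference of trees for cuts near the ends of a node is discussed by Breiman et al. (1984, Section 11.8) and quantified by Cattaneo et al. (2022) and Xu et al. (2026).

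**Choice of impurity.** Kearns and Mansour (1999) compare impurities through boosting bounds, and Raileanu and Stoffel (2004) through how often they disagree. That class weights amount to a change of impurity is known (Drummond and Holte, 2000; Zimmermann, 2019). Our result on entropy has an ancestor in Hoeffding's (1965) large-deviation comparison of the likelihood ratio and chi-squared tests. The constant $1/3$ also appears in Bernstein's inequality and in Lindsay's (1994) blended chi-squared distances, where it matches a rational function to the relative entropy at third order.

**Imbalanced learning with random forests.** Chen et al. (2004) introduced balanced and weighted forests. The odds correction appears in Elkan (2001), and Mayala et al. (2024) analyze it for infinite forests. Weiss and Provost (2003) study the best training proportion experimentally. Xia and Klusowski (2026) and Ma et al. (2026) analyze rebalancing for empirical risk minimization. Sakho et al. (2026) study class weights for CART, including a univariate linear model.

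**Notation.** We write $\lambda=\log d$. The symbol $|\cdot|$ denotes the cardinality of a finite set or the volume of a box. We write $\mathrm{KL}$ for relative entropy and identify a Bernoulli law with its mean. A probability is *negligible* if it is $O(d^{-c})+O(n^{-a})$ for some $c>0$ and every $a>0$.

## 2 Efficiency of Breiman's random forests

### 2.1 Preliminaries

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. A *method* has two components, both fixed as $n\to\infty$.

The first is an impurity $-\psi$, where $\psi$ is continuous on $[0,1]$ and $C^2$ on $(0,1)$, with $\psi''>0$. Adding an affine function to $\psi$ or multiplying it by a positive constant does not change the splits. Gini corresponds to $\psi(\theta)=\theta^2$, and entropy to $\psi(\theta)=\theta\log\theta+(1-\theta)\log(1-\theta)$. Let
$$D(\theta,\pi)=\psi(\theta)-\psi(\pi)-\psi'(\pi)(\theta-\pi).$$

The second is the law of a weight $W\ge0$ given $Y$. In class $y$, the weight takes values in the integer multiples of a constant, has mean $m_y>0$, and has finite exponential moments of all orders. Constant weights give class weighting, Bernoulli weights give sampling without replacement, and Poisson weights give sampling with replacement. Set
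$$m=pm_1+(1-p)m_0,\qquad p'=pm_1/m .$$

For a set $V$ of observations, let $w(V)=\sum_{i\in V}W_i$ and $\theta_V=\sum_{i\in V}W_iY_i/w(V)$. The *gain* of a split of a node $t$ into $V$ and $V^c$ is the decrease of total impurity,
$$G=w(V)D(\theta_V,\theta_t)+w(V^c)D(\theta_{V^c},\theta_t).\tag{1}$$

**Weighted greedy tree algorithm:**

1. Given the data, draw independent weights $W_i$, each from the law of its class. Ignore observations of weight zero.
2. Start from the node $[0,1]^d$.
3. At each node that contains both classes and has depth less than $k$, draw uniformly an ordered list of $q$ distinct features.
4. Among the splits along these features, at midpoints between consecutive observations, take one of largest gain. Ties go to the earliest feature in the list, then to the leftmost threshold.
5. Keep a rooted subtree, chosen by any rule. This *pruning* includes early stopping.
6. Let $T(\mathbf x)=\theta_t$, where $t$ is the leaf containing $\mathbf x$.

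**Definition 2.1 (Debiased forest).** Let $F$ be the average of $B$ trees, or the expectation of $T$ given the data if $B=\infty$. The debiased forest is
$$\widehat\mu=h(F),\qquad h(\theta)=\frac{m_0\theta}{m_0\theta+m_1(1-\theta)} .$$

**Definition 2.2 (Efficiency).** Let $\nu$ be the law of $(Y,W)$. For $\alpha\in\mathbb R$, define $\Lambda(\alpha)$ by
$$\mathbb E_\nu\exp\{W(\alpha Y-\Lambda(\alpha))\}=1,\tag{2}$$
and let $I(\theta)=\sup_\alpha\{\alpha\theta-\Lambda(\alpha)\}$. The efficiency of the method is
$$\mathcal E=\frac A\kappa,\qquad A=\frac{m\,\psi''(p')\,p'^2(1-p')^2}{p(1-p)},\qquad \kappa=\sup_{\theta\in[0,1]\setminus\{p'\}}\frac{D(\theta,p')}{I(\theta)}.\tag{3}$$

The constant $A$ measures the response of the gain to a weak signal, and $\kappa$ its response to noise. Along an irrelevant feature, an initial segment of weight $w$ and mean $\theta$ has probability roughly $e^{-wI(\theta)}$ and gain roughly $wD(\theta,p')$. The best of $d$ such features therefore has gain about $\kappa\log d$.

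### 2.2 Sharp threshold and limiting risk

Throughout, $n,d\to\infty$ and $p\in(0,1)$ is fixed.

**(H0) Covariate condition.** $X$ is uniform on $[0,1]^d$.

**(H1) Signal condition.** We have $\mu=p+p(1-p)\delta g$. The function $g$ is fixed, bounded, has mean zero, and depends only on the features in $J=\{1,\dots,d_0\}$. The amplitude $\delta>0$ satisfies
$$\frac{np(1-p)\delta^2}{2\log d}\to\tau\in(0,\infty).$$

**(G1) Growth condition.** We have $\log\log n=o(\log d)$. The depth satisfies $k\to\infty$, $k=d^{o(1)}$ and $k\log(nd)=o(n)$.

Condition (G1) allows $d$ to be any positive power of $n$, with the depths $k\asymp\log n$ used by Mayala et al. (2025).

An *informative box* is a box $R$ that constrains only features in $J$. Let $g_R$ be the mean of $g$ on $R$. A split of $R$ into $R_1,R_2$ has population gain
$$\Gamma(R;R_1)=\frac{|R_1||R_2|}{|R|}(g_{R_1}-g_{R_2})^2 .$$
Let $\Gamma(R)$ be the maximum over splits, and $\Gamma_0=\Gamma([0,1]^d)$.

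**Theorem 2.3.** *Assume (H0), (H1) and (G1).*

*(i) Suppose $\tau\mathcal E\,\Gamma_0<1$. For every $q$ and every pruning rule, the probability that the path from the root to an independent uniform point contains a split on $J$ is negligible.*

*(ii) Suppose $\tau\mathcal E\,\Gamma_0>1$ and $q=d$. Outside a negligible event, the split selected at the root is on $J$.*

The proof is in Appendix A. To interpret the normalization, call $g$ a *step signal* if it depends on $x_1$ only and takes two distinct values, one on each side of a point $z\in(0,1)$. Then $\Gamma_0=\int g^2$. Define the risk
$$\mathcal R(\widehat\mu)=\frac{\mathbb E\int(\widehat\mu-\mu)^2}{p^2(1-p)^2\delta^2},$$
so that the constant estimator $p$ has risk $\int g^2$.

**Proposition 2.4.** *Assume (H0) and (H1), with $\log d=o(n)$. Place a step signal on a feature chosen uniformly at random. If $\tau\Gamma_0<1$, every estimator has average risk at least $\int g^2-o(1)$.*

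For a general signal and $u>0$, let $\mathcal T_u$ be the population tree that splits a box $R$, at a split of largest gain, whenever $u\Gamma(R)>1$. It is finite because the gains sum to at most $\int g^2$. Let $g_u$ equal $g_R$ on each leaf $R$.

Call $u$ *regular* if each split of $\mathcal T_u$ is the unique maximizer in its box and no node has $u\Gamma(R)=1$. For step signals, or for $g=3x_1+2x_2-5/2$, all but countably many $u$ are regular. The next theorem also requires a large dimension.

**(G2) Dimension condition.** $\log n=o(\log d)$.

**Theorem 2.5.** *Assume (H0), (H1), (G1) and (G2). Let $q=d$, let $1\le B\le\infty$ be arbitrary, and suppose that $u=\tau\mathcal E$ is regular.*

*(i) For every pruning rule,*
$$\liminf\mathcal R(\widehat\mu)\ge\int(g-g_{\tau\mathcal E})^2 .$$
*If $\tau\mathcal E\Gamma_0<1$, this holds for every $q$.*

*(ii) Stop at every node whose best gain is at most $(1+\gamma)\kappa\log d$, where $\gamma>0$ is fixed and small enough. Then*
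$$\mathcal R(\widehat\mu)\to\int(g-g_{\tau\mathcal E})^2 .$$

Both results are proved in Appendix B. For given $d$ and $\delta$, the parameter $\tau$ is proportional to $n$. A method of efficiency $\mathcal E$ with $n$ observations thus has the same limiting risk as an efficient method with $n\mathcal E$ observations. Neither more trees nor a different pruning rule recovers the loss.

For Gini trees grown on subsamples, the lower bounds extend to fully grown trees.

**Proposition 2.6.** *Assume (H0), (H1), (G2) and $\log d=o(n)$. For the Gini impurity with weights in $\{0,1\}$, Theorems 2.3(i) and 2.5(i) also hold with $k=\infty$.*

**Remark 2.7.** Breiman's bootstrap is the Poisson(1) scheme conditioned on $\sum_iW_i=n$. This event is independent of the data and has probability of order $n^{-1/2}$. The proof of Theorem 2.3 uses the law of the weights only through Lemma A.2, which fails with probability $O(n^{-a})$ for every $a$. Under (G2), all exceptional probabilities are this small. Theorems 2.3 and 2.5 therefore hold for the exact bootstrap, and likewise for subsamples of a fixed size proportional to $n$.

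**Remark 2.8.** Our trees impose no minimum size on the children of a node. A minimum of order $\log d$ or more can forbid the cuts that determine $\kappa$, and is not covered. Methods that synthesize new observations, such as SMOTE, are not covered either.

## 3 Optimal rebalancing for imbalanced classification

### 3.1 Which methods are efficient?

Let $v_y=\mathbb E[W^2\mid Y=y]/m_y^2\ge1$.

**Theorem 3.1.** *(i) Every method satisfies*
$$\mathcal E\le\frac1{(1-p)v_1+pv_0}\le1 .$$

*(ii) With unit weights, an impurity has $\mathcal E=1$ for every $p\in(0,1)$ if and only if it is the entropy, up to scale and affine terms.*

*(iii) With the entropy, $\mathcal E=1$ if and only if all weights equal the same constant.*

The proof is in Appendix C. In particular, a bootstrap forest has efficiency at most $1/2$, even with infinitely many trees.

### 3.2 Rebalancing the Gini impurity

Let $L=\log\frac{1-p}p$ and $L'=\log\frac{1-p'}{p'}$, with the convention $0/\sinh0=1$.

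**Theorem 3.2.** *Consider the Gini impurity.*

*(i) With unit weights,*
$$\mathcal E=\frac L{\sinh L},$$
*which is equivalent to $2p\log(1/p)$ as $p\to0$.*

*(ii) With deterministic class weights, $\mathcal E=1$ if and only if*
$$p'=\frac{1+p}3 .$$

*(iii) If all minority observations are kept and the majority is undersampled to $p'\ge p$, then*
$$\mathcal E=\frac{1-p'}{1-p}\cdot\frac{L'}{\sinh L'} .$$
*The unique best target is $\max(p,p^*)$. Here $p^*=(1+e^{L^*})^{-1}=0.287\ldots$, where $L^*$ is the unique solution of $\coth L^*-1/L^*=(1+e^{L^*})^{-1}$.*

*(iv) Let $p\le1/2$. The bootstrap has*
$$\mathcal E\le\frac{2p}{1-p}\log\Big(1+\log\frac1p\Big).$$
*The balanced bootstrap, with Poisson weights of means $m_1=1$ and $m_0=p/(1-p)$, has efficiency bounded below by a positive absolute constant.*

The proof is in Appendix C. By (i) and (iii), discarding data can improve a Gini forest by an arbitrarily large factor. Without rebalancing, the spurious cuts that hide the signal isolate $O(\log d)$ observations among which the class proportions are reversed.

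The optimal weight ratio in (ii) is
$$\frac{m_1}{m_0}=\frac{1+p}{2-p}\cdot\frac{1-p}p .$$
For a rare class, this is about half the usual balanced weight.

### 3.3 Comparison of asymptotic variances

**Theorem 3.3.** *In the setting of Theorem 2.5(ii), let $g$ be a step signal with $\tau\mathcal E\Gamma_0>1$, and let $B=\infty$. Fix $x_1\ne z$, and let $v=z$ if $x_1<z$ and $v=1-z$ otherwise. For every method,*
$$\sqrt n\,\big(\widehat\mu(\mathbf x)-\mu(\mathbf x)\big)\xrightarrow{\ \mathrm{law}\ }\mathcal N\Big(0,\frac{p(1-p)}v\Big).$$

The proof is in Appendix D. This is the variance of the sample mean over the true cell. Once the split is found, rebalancing neither raises nor lowers the asymptotic variance.

## 4 Numerical illustrations

Table 1 evaluates the formulas of Section 3. The entries are limits as $\log d\to\infty$. They are not simulation results, and we make no claim about their accuracy at a given dimension.

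| Impurity | Scheme | $p=0.1$ | $p=0.01$ | $p=0.001$ |
|---|---|---|---|---|
| Gini | original data | 0.49 | 0.093 | 0.014 |
| Gini | undersampling to $1/2$ | 0.56 | 0.51 | 0.50 |
| Gini | undersampling to $p^*$ | 0.69 | 0.63 | 0.62 |
| Gini | class weights, $p'=(1+p)/3$ | 1 | 1 | 1 |
| Entropy | original data | 1 | 1 | 1 |

*Table 1: The efficiency $\mathcal E$. The target $p^*$ keeps about 2.5 majority observations per minority observation.*

## A Proof of Theorem 2.3

Constants $c,C>0$ do not depend on $n$, and all statements are for $n$ large enough. Set
$$\sigma^2=\mathbb E_\nu[W^2(Y-p')^2],\qquad\kappa_0=\psi''(p')\sigma^2/m .$$
For a set $t$ of observations, including those of weight zero, let $\nu_t$ be the empirical law of $(Y_i,W_i)$ on $t$. Call $t$ *$\eta$-typical* if
$$\sum_{y,w}e^{w/\eta}\,|\nu_t(y,w)-\nu(y,w)|\le\eta .$$

### A.1 Outline of the proof

Lemma A.3 gives the tail of the best gain along a noise feature, and Lemma A.4 gives the gain along an informative one. Together they settle the root.

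Deeper nodes depend on the noise features already examined, so Lemma A.3 cannot be applied to those features again. We use symmetry instead. If the informative features were noise, they would rarely appear on a given path. This forces the competing gain to be large at every large node of the path where they are offered.

### A.2 Preliminary results

**Lemma A.1 (Rate function).** *The function $\Lambda$ is smooth and strictly convex, and $\Lambda'$ maps $\mathbb R$ onto $(0,1)$. The function $I$ is continuous on $[0,1]$. The ratio $D(\cdot,p')/I$ extends continuously to $[0,1]$, with value $\kappa_0$ at $p'$. Hence $\kappa_0\le\kappa<\infty$.*

*Proof.* As a function of $\Lambda$, the left side of (2) decreases strictly from $\infty$ to $\mathbb P(W=0)<1$. So $\Lambda$ is well defined, and it is smooth by the implicit function theorem. With $\xi=W(\alpha Y-\Lambda(\alpha))$,
$$\Lambda'=\frac{\mathbb E[WYe^\xi]}{\mathbb E[We^\xi]},\qquad\Lambda''=\frac{\mathbb E[W^2(Y-\Lambda')^2e^\xi]}{\mathbb E[We^\xi]}>0 .$$
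In particular $\Lambda'(0)=p'$ and $\Lambda''(0)=\sigma^2/m$.

We have $\Lambda(\alpha)\le\max(\alpha,0)$. Each class contributes at most $1$ to (2), so $\alpha-\Lambda(\alpha)$ and $-\Lambda(\alpha)$ are bounded above. Thus $\Lambda(\alpha)-\max(\alpha,0)$ is bounded. This gives the range of $\Lambda'$ and shows that $I$ is finite on $[0,1]$. Being convex and lower semicontinuous, $I$ is continuous there. It vanishes only at $p'$, near which $I(\theta)\sim(\theta-p')^2/(2\Lambda''(0))$. ∎

**Lemma A.2 (Large boxes are typical).** *Fix $\varepsilon,\eta>0$. There is an event $\Omega$, of probability $1-O(n^{-a})$ for every $a$, on which the following holds for every box $R$ constraining at most $k+d_0$ features. The set $t$ of observations in $R$ satisfies $\big||t|/n-|R|\big|\le\eta$, and it is $\eta$-typical if $|t|\ge\varepsilon n$.*

*Proof.* Choose $w_0$ such that $\mathbb E[e^{W/\eta}\mathbf 1\{W>w_0\}]\le\varepsilon\eta/8$. This variable has all moments, so its sample mean is at most $\varepsilon\eta/4$ except with probability $O(n^{-a})$. This controls the atoms with $w>w_0$ in every set of size at least $\varepsilon n$.

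The boxes cut out $\exp\{O(k\log(nd))\}=e^{o(n)}$ subsets of $2n$ points. Apply the Vapnik–Chervonenkis inequality to them and to the sets $R\times\{(y,w)\}$, for the finitely many atoms with $w\le w_0$. The latter have probability $|R|\nu(y,w)+O(\delta)$. Any fixed uniform accuracy is attained except with probability $e^{-cn}$. ∎

For independent real variables $U_i$ and constants $a_i$, symmetrization, Doob's inequality and the bounded differences inequality give
$$\mathbb P\Big(\sup_u\Big|\sum_ia_i\big(\mathbf 1\{U_i\le u\}-\mathbb P(U_i\le u)\big)\Big|\ge(4+y)\|a\|_2\Big)\le e^{-2y^2}.\tag{4}$$

### A.3 The gain along one feature

In this subsection the set $t$, its labels and its weights are fixed. The results hold for any law $\nu$ of the kind described in Section 2.1, whether or not it generated the sample.

Let $(U_i)_{i\in t}$ be independent, with densities $1+O(\delta)$ on $[0,1]$. Set
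$$V_u=\{i:U_i\le u\},\qquad z_i=W_i(Y_i-\theta_t),\qquad S(u)=\sum_{i\in V_u}z_i .$$
Let $G(u)$ be the gain of the split at $u$, taken to be zero if one side has no weight. For a small $\beta>0$, call the split *central* if $\beta\le u\le1-\beta$, and an *end split* otherwise. We write $\varepsilon'$ for positive quantities that can be made arbitrarily small by taking first $\beta$ small, then $\eta$ small, then $n$ large.

Suppose that $t$ is $\eta$-typical and $\varepsilon n\le|t|\le n$. By (4), the ratio $w(V_u)/w(t)$ is uniformly within any fixed distance of $u$, except with probability $e^{-cn}$. This is smaller than every power of $1/d$, and we discard that event. For central splits with $S(u)=O(\sqrt{n\lambda})$, Taylor's formula in (1) then gives
$$G(u)=(1\pm\varepsilon')\,\frac{\psi''(\theta_t)\,S(u)^2}{2w(t)\,u(1-u)}.\tag{5}$$

**Lemma A.3 (Noise feature).** *For $x,\varepsilon>0$ there is $\eta>0$ with the following property. If $t$ is $\eta$-typical, $\varepsilon n\le|t|\le n$, and the $U_i$ are uniform, then*
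$$d^{-x-\varepsilon}\le\mathbb P\Big(\max_uG(u)\ge x\kappa\lambda\Big)\le d^{-x+\varepsilon}.$$
*If we exclude the splits having a side $V$ with $w(V)\le\varepsilon w(t)$ and $\theta_V>\theta_t$, the upper bound holds with $\kappa$ replaced by $\kappa^-=\sup_{\theta<p'}D(\theta,p')/I(\theta)$.*

*Proof.* **Central splits.** Since $\sum_iz_i=0$, we have $S(u)=\sum_iz_i(\mathbf 1\{U_i\le u\}-u)$, and $S(u)/(1-u)$ is a martingale. For $r=O(\sqrt{\lambda/n})$, typicality gives
$$\log\mathbb Ee^{rS(u)}\le\frac{r^2u(1-u)}2\sum_iz_i^2e^{|rz_i|}=(1+o(1))\frac{r^2u(1-u)}2\sum_iz_i^2 .$$
Divide $[\beta,1-\beta]$ into a fixed number of short intervals and apply Doob's exponential inequality on each. For fixed $y>0$, this gives
$$\mathbb P\Big(\sup_{\beta\le u\le1-\beta}\frac{S(u)^2}{2u(1-u)\sum_iz_i^2}\ge y\lambda\Big)\le d^{-(1-\varepsilon')y}.$$
Now $\psi''(\theta_t)\sum_iz_i^2/w(t)$ is within $\varepsilon'$ of $\kappa_0$, and $\kappa_0\le\kappa^-\le\kappa$. With (5), this proves both upper bounds for central splits.

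**End splits.** By symmetry, take $V=V_u$ with $u<\beta$, so that $w(V)\le2\beta w(t)$. We have $D(\theta,\theta_t)\ge c(\theta-\theta_t)^2$ on $[0,1]$. The second term of (1) is at most $Cw(V)^2(\theta_V-\theta_t)^2/w(t)$. Hence
$$G(u)\le(1+C\beta)\,w(V)D(\theta_V,\theta_t).\tag{6}$$

Define $\Lambda_t$ and $I_t$ from $\nu_t$ as in Definition 2.2. As $\eta\to0$, the function $\Lambda_t$ and its first two derivatives converge to those of $\Lambda$, uniformly on compact sets. We claim that
$$D(\theta,\theta_t)\le(\kappa+\varepsilon')I_t(\theta),\qquad0\le\theta\le1.\tag{7}$$
In a small fixed neighborhood of $p'$, Taylor's formula at $\theta_t$ shows that the ratio is close to $\kappa_0$. Outside it, $I$ is bounded below. By Dini's theorem, $I$ is uniformly approximated by restricting $\alpha$ to a compact set, so $I_t\ge I-\varepsilon'$. This proves (7). For $\theta\le\theta_t$, the same argument gives $\kappa^-$ in place of $\kappa$.

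Take all points $\theta_l$ at which $D(\theta_l,\theta_t)$ is an integer power of $1+\varepsilon'$ and is at least $1/w(t)$. There are $O(\log n)$ of them. By (7), we can choose $\alpha_l$ with
$$\alpha_l\theta_l-\Lambda_t(\alpha_l)\ge(1-\varepsilon')D(\theta_l,\theta_t)/\kappa .$$
The affine function $\theta\mapsto\alpha_l\theta-\Lambda_t(\alpha_l)$ is nonpositive at $\theta_t$, so it increases as $\theta$ moves from $\theta_t$ past $\theta_l$.

Suppose $G(u)\ge x\kappa\lambda$. By (6), some $\theta_l$ between $\theta_t$ and $\theta_V$ has $D(\theta_l,\theta_t)\ge D(\theta_V,\theta_t)/(1+\varepsilon')$. With $\xi_i=W_i(\alpha_lY_i-\Lambda_t(\alpha_l))$, it follows that
$$\sum_{i\in V}\xi_i=w(V)\{\alpha_l\theta_V-\Lambda_t(\alpha_l)\}\ge(1-\varepsilon')x\lambda .$$

Fix $l$, and let $\Sigma_\ell$ be the sum of the first $\ell$ values $\xi_i$ in the order of the $U_i$. The mean of $e^{\xi_i}$ over $t$ is $1$. A convex function of a sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4), so $\mathbb Ee^{\Sigma_\ell}\le1$. Since $\Sigma_\ell/\ell$ is a reverse martingale, Doob's inequality for $\exp(\ell_0\Sigma_\ell/\ell)$ gives
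$$\mathbb P\Big(\max_{\ell_0\le\ell\le(1+\varepsilon')\ell_0}\Sigma_\ell\ge y\Big)\le e^{-y/(1+\varepsilon')},\qquad y>0 .$$
A union bound over $l$ and over these ranges costs $O(\log^2n)=d^{o(1)}$. Both upper bounds follow.

**Lower bound.** By Lemma A.1, there is $\alpha\ne0$ such that $\theta=\Lambda'(\alpha)$ nearly attains $\kappa$. The law $e^\xi\nu$ has weighted label mean $\theta$. Its relative entropy with respect to $\nu$ is its mean weight times $I(\theta)$. Truncating it, we obtain a finitely supported law $\rho$, with mean weight $m_\rho$ and weighted label mean $\theta_\rho\ne p'$, such that
$$m_\rho D(\theta_\rho,p')\ge(1-\varepsilon')\,\kappa\,\mathrm{KL}(\rho,\nu).$$
Fix $\rho$ and let $\ell=\lceil(1+\varepsilon')x\kappa\lambda/(m_\rho D(\theta_\rho,p'))\rceil$. If the first $\ell$ observations have empirical law $\rho$ up to rounding, cutting them off has gain at least $x\kappa\lambda$, for $\eta$ small.

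Since $\ell=o(|t|)$, each of the first $\ell$ draws yields a given atom of $\rho$ with conditional probability at least $1-\varepsilon''$ times its $\nu$-probability. Here $\varepsilon''$ can be made arbitrarily small, for fixed $\rho$, by decreasing $\eta$. By Stirling's formula, the event has probability at least
$$(1-\varepsilon'')^\ell\,\ell^{-C}e^{-\ell\,\mathrm{KL}(\rho,\nu)}\ge d^{-x-\varepsilon}.\qquad∎$$

**Lemma A.4 (Informative feature).** *Let $R$ be an informative box. Suppose that the informative coordinates of the observations in $t$ are independent, each with its conditional law given $X_i\in R$ and $Y_i$. Let $\mathbb P^0$ be the law under which they are uniform on $R$.*

*(i) For every event $E$, $\ \mathbb P(E)\le e^{C|t|\delta^2}\,\mathbb P^0(E)^{1/2}$.*

*(ii) For $\varepsilon>0$ there are $\eta,c>0$, independent of $R$, with the following property. Let $t$ be $\eta$-typical, with $\varepsilon n\le|t|\le n$. Except with probability $d^{-c}$, every split $(R_1,R_2)$ along $J$ has gain within $\varepsilon\lambda$ of*
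$$\tfrac12\psi''(\theta_t)\,\theta_t^2(1-\theta_t)^2\,w(t)\,\delta^2\,\frac{\Gamma(R;R_1)}{|R|}.\tag{8}$$

*Proof.* Relative to the uniform law on $R$, the two class densities are
$$f_1=1+(1-p)\delta(g-g_R)+O(\delta^2),\qquad f_0=1-p\delta(g-g_R)+O(\delta^2).$$
Each has second moment $1+O(\delta^2)$, so (i) follows from the Cauchy–Schwarz inequality.

For (ii), fix $j\in J$ and let $U_i$ be the $j$-th coordinate, rescaled to $[0,1]$. The event that a split with $u<\beta$ has gain above $\varepsilon\lambda/2$ depends only on the variables $\min(U_i,\beta)$. Their joint likelihood ratio has second moment at most $e^{C\beta n\delta^2}\le d^{C\beta}$. By Lemma A.3, the event has $\mathbb P^0$-probability at most $d^{-\varepsilon/(4\kappa)}$. Its $\mathbb P$-probability is therefore at most $d^{-c}$ for $\beta$ small. The other end is symmetric, and (8) is $O(\beta\lambda)$ for end splits.

For central splits,
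$$\mathbb ES(u)=w(t)\,\theta_t(1-\theta_t)\Big\{\frac\delta{|R|}\int_{R_1}(g-g_R)+O(\delta^2)\Big\}=O(\sqrt{n\lambda}).$$
By (4), $\sup_u|S(u)-\mathbb ES(u)|\le\varepsilon'\sqrt{n\lambda}$ except with probability $d^{-c}$. Substituting in (5) gives (8). ∎

When $\theta_t=p'$ and $w(t)=nm|R|$, expression (8) equals
$$(1+o(1))\,A\tau\lambda\,\Gamma(R;R_1)=(1+o(1))\,\tau\mathcal E\,\Gamma(R;R_1)\,\kappa\lambda.\tag{9}$$

### A.4 Below the threshold

**Proposition A.5.** *Fix $v,\varepsilon>0$. There are $c>0$ and an event $\Omega$ as in Lemma A.2 such that the following holds for every $q$ and every deterministic informative box $R$ with*
$$|R|\ge v,\qquad\tau\mathcal E\,\Gamma(R)\le1-\varepsilon .$$
*Grow an unpruned tree of depth at most $k$ from $R$. Let $E$ be the event that the path of an independent uniform point of $R$ contains a split on $J$. Then $\mathbb P(E\cap\Omega)\le d^{-c}$.*

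*Proof.* Let $\mathcal G$ be generated by the labels, the weights, the set of observations in $R$, the feature lists, and all noise coordinates, including those of the test point. Lists are indexed by node addresses.

Grow a tree $T^0$ with the same lists, skipping the features in $J$. A node whose list lies in $J$ becomes a leaf, and is assigned gain zero. The path $t_0,t_1,\dots$ of the test point in $T^0$ is $\mathcal G$-measurable.

Let $E_{l,j}$ be the event that $j\in J$ is offered at $t_l$ and is preferred to every noise feature offered there. The true path follows that of $T^0$ until such an event occurs, so $E=\bigcup_{l,j}E_{l,j}$. In particular, $E$ involves the test point only through its noise coordinates.

Let $\mathbb P^0$ keep the law of $\mathcal G$ and make the informative coordinates independent and uniform on $R$. After rescaling $R$ to the unit cube, the $d$ features are exchangeable under $\mathbb P^0$. A path uses at most $k$ of them, so $\mathbb P^0(E)\le d_0k/d$. Set $\gamma=\min(\varepsilon/6,1/6)$. By Markov's inequality, except with probability $d^{-\gamma/2}$,
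$$\mathbb P^0(E_{l,j}\mid\mathcal G)\le\mathbb P^0(E\mid\mathcal G)\le d^{-1+\gamma}\quad\text{for all }l,j.\tag{10}$$
Condition on $\mathcal G$. Assume (10) and the conclusions of Lemma A.2 for the nodes $t_l$, all of which are $\mathcal G$-measurable.

If $|t_l|\le\varepsilon_1n$, with $\varepsilon_1$ a small constant, Lemma A.4(i) gives
$$\mathbb P(E_{l,j}\mid\mathcal G)\le d^{C\varepsilon_1}d^{(-1+\gamma)/2}\le d^{-1/4}.$$

Otherwise $t_l$ is $\eta$-typical. Suppose that $j$ is offered there, and let $G^0$ be the gain chosen by $T^0$. By Lemma A.3, under $\mathbb P^0$ feature $j$ attains gain $(1-3\gamma)\kappa\lambda$ with probability at least $d^{-1+2\gamma}$. So (10) forces
$$G^0\ge(1-3\gamma)\kappa\lambda .$$
On the other hand, $|t_l|\le n(|R|+\eta)$. By Lemma A.4(ii) and (9), for $\eta$ small, the best gain along $j$ under $\mathbb P$ is at most $(1-\varepsilon+2\gamma)\kappa\lambda<G^0$, except with probability $d^{-c}$.

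There are at most $d_0k=d^{o(1)}$ pairs $(l,j)$, so a union bound concludes. ∎

*Proof of Theorem 2.3.* Part (i) is Proposition A.5 with $R=[0,1]^d$, since pruning only shortens paths.

For (ii), choose $\gamma>0$ with $\tau\mathcal E\Gamma_0>1+2\gamma$. The root is typical by Lemma A.2. By Lemma A.3 and a union bound, every noise feature has gain below $(1+\gamma)\kappa\lambda$, except with probability $d^{-\gamma/2}$. By Lemma A.4(ii) and (9), an informative feature has a larger gain outside a negligible event. ∎

## B Proof of Proposition 2.4, Theorem 2.5 and Proposition 2.6

### B.1 Proof of Proposition 2.4

This is the usual change-of-measure bound for many hypotheses. Let $g_j$ be the signal placed on feature $j$, let $\mathbb P_j$ be the corresponding law, and let $\mathbb P_\varnothing$ be the law with $\mu\equiv p$. For an estimator $\widehat\mu$, set $\widehat g=(\widehat\mu-p)/(p(1-p)\delta)$ and
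$$E_j=\{\|\widehat g-g_j\|_2^2\le\Gamma_0-\varepsilon\}.$$
On $E_j$ we have $\|\widehat g\|_2^2\le4\Gamma_0$ and $\langle\widehat g,g_j\rangle\ge\varepsilon/2$. The $g_j$ are orthogonal, so by Bessel's inequality at most $16\Gamma_0^2/\varepsilon^2$ of the $E_j$ occur together.

Under $\mathbb P_j$, the variable $\log(d\mathbb P_j/d\mathbb P_\varnothing)$ has mean $(\tau\Gamma_0+o(1))\lambda$ and variance $O(\lambda)$. Since $\tau\Gamma_0<1$, we get $\mathbb P_j(E_j)\le d^{1-c}\,\mathbb P_\varnothing(E_j)+o(1)$, uniformly in $j$. The average over $j$ tends to zero, and $\varepsilon$ is arbitrary. ∎

### B.2 Proof of Theorem 2.5

Under (G2), negligible probabilities are $O(n^{-a})$ for every $a$. They are therefore $o(\delta^2)$.

**The top of the tree.** Let $2v$ be the smallest volume of a leaf of $\mathcal T_u$. Take $\gamma>0$ such that $|u\Gamma(R)-1|>2\gamma$ at all its nodes, and fix a small $\varepsilon>0$.

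Consider the informative boxes of volume at least $v$ whose endpoints lie on a grid of mesh about $d^{-\zeta}$. There are $O(d^{2d_0\zeta})$ of them. For each such box $R$, on $\Omega$ and except with probability $d^{-c}$, the following hold.

- **(a)** Every split along $J$ has gain within $\varepsilon_2\lambda$ of $u\Gamma(R;R_1)\kappa\lambda$, for any prescribed $\varepsilon_2>0$. This is Lemma A.4(ii).
- **(b)** The weighted mean in $R$ is within $\varepsilon\delta$ of $p'+p'(1-p')\delta g_R$. To see this, set $\bar\theta_R=h^{-1}(p+p(1-p)\delta g_R)=p'+p'(1-p')\delta g_R+O(\delta^2)$. The variables $W_i(Y_i-\bar\theta_R)\mathbf 1\{X_i\in R\}$ are centered and sub-exponential, and Bernstein's inequality applies.
- **(c)** If $u\Gamma(R)\le1-\gamma$, the event $E$ of Proposition A.5 does not occur for the tree grown from $R$ at any of the leaf addresses of $\mathcal T_u$.

The exponent $c$ does not depend on $\zeta$. Taking $\zeta<c/(4d_0)$, we obtain (a), (b) and (c) for all grid boxes outside a negligible event. Since $n^2d^{-\zeta}$ is negligible, we may also assume that no two observations are within $4d^{-\zeta}$ along an informative feature. A node obtained by informative splits then holds the same observations of positive weight as a grid box within distance $O(d^{-\zeta})$.

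Grow a tree $T^J$ using only the features in $J$. The population gain is continuous in the box and the threshold, and its maximizers in $\mathcal T_u$ are unique. By (a) and induction over the finitely many nodes, for $\varepsilon_2$ small, the top of $T^J$ has the shape and split features of $\mathcal T_u$, with thresholds within $\varepsilon$. The best informative gain exceeds $(1+\gamma)\kappa\lambda$ at the internal nodes of this top part, and is below $\kappa\lambda$ at its leaves.

The noise features are independent of $T^J$. By Lemma A.3, outside a negligible event, their gains at all these nodes are below $(1+\gamma)\kappa\lambda$. So the actual unpruned tree has the same top part.

**Part (ii).** The stopping rule keeps exactly this top part. By (b), outside a negligible event,
$$\int\big(T-p'-p'(1-p')\delta g_u\big)^2\le C\varepsilon\delta^2 .$$
Since $0\le T\le1$ and $\varepsilon$ is arbitrary, the expectation of the left side is $o(\delta^2)$. By Jensen's inequality, the same holds for $F$. Finally, $h$ is Lipschitz and
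$$h\big(p'+p'(1-p')\delta g_u\big)=p+p(1-p)\delta g_u+O(\delta^2).$$
This proves (ii).

**Part (i).** Let $X$ be uniform. Let $X'$ have the same noise coordinates as $X$, with its informative coordinates redrawn uniformly in the same leaf of $\mathcal T_u$. Let $E_\varepsilon$ be the event that the informative coordinates of both points are more than $\varepsilon$ from the boundary of that leaf.

On $E_\varepsilon$ and outside a negligible event, both points reach the same leaf of the top part. By (c), they meet no further split on $J$. Hence $T(X)=T(X')$ for every pruning. When $u\Gamma_0<1$, Theorem 2.3(i) gives this for every $q$.

With $\widehat g$ as in Section B.1, Jensen's inequality gives
$$\mathbb E\big[(\widehat g(X)-\widehat g(X'))^2\mathbf 1_{E_\varepsilon}\big]\to0 .$$
The points $X$ and $X'$ are independent and identically distributed given their leaf and noise coordinates. With $f=\widehat g-g$, it follows that
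$$2\mathcal R(\widehat\mu)\ge\mathbb E(f(X)-f(X'))^2\ge\mathbb E\big[(g(X)-g(X'))^2\mathbf 1_{E_\varepsilon}\big]-o(1).$$
As $\varepsilon\to0$, the last expectation tends to $2\int(g-g_u)^2$. ∎

### B.3 Proof of Proposition 2.6

It suffices to extend Proposition A.5, since Section B.2 otherwise uses Lemma A.2 only for informative boxes. A tree has fewer than $n=d^{o(1)}$ splits, so (10) still holds. The difficulty is that the class proportion can now drift along a path.

Discard the observations of weight zero, and assume $p'\le1/2$ by symmetry. Let $\kappa(\pi)$, $\kappa^-(\pi)$ and $\mathcal E(\pi)$ refer to Gini with unit weights at proportion $\pi$. Appendix C computes $\mathcal E(\pi)$ and shows that $\kappa^-(\pi)=\mathcal E(\pi)\kappa(\pi)$ for $\pi\le1/2$.

Call a node *rich* if it has more than $\varepsilon_1n$ observations of each class. The event $E_{l,j}$ depends only on the order along $j$. Its $\mathbb P^0$-probability is thus unchanged if all observations in the node are given the density of its more frequent class. At a node that is not rich, the change of measure then involves at most $\varepsilon_1n$ observations, and the bound $d^{-1/4}$ follows as before.

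At rich nodes, $\theta_t$ lies in a compact subset of $(0,1)$. By a finite covering, Lemmas A.3 and A.4 hold uniformly, with $\kappa(\theta_t)$ in place of $\kappa$. The ratio of (8) to $\kappa(\theta_t)\lambda$ depends on $t$ only through the factor
$$|t|\,\theta_t(1-\theta_t)\,\mathcal E(\theta_t).$$
The function $\pi(1-\pi)\mathcal E(\pi)$ is symmetric about $1/2$ and increasing on $(0,1/2]$. If $p'=1/2$, the proof of Proposition A.5 therefore applies. If $p'<1/2$, it applies once we show that no rich node of $T^0$ has a larger mean than the root.

Fix a small $\gamma>0$. If $q\le d^{1-\gamma}$, a feature of $J$ is offered on the path with probability at most $d_0nd^{-\gamma}$, and we are done. Assume $q>d^{1-\gamma}$ and set $y_t=(1-3\gamma)\kappa(\theta_t)\lambda$.

For a fixed rich set $t$, Lemma A.3 and a binomial bound show that at least $d^{2\gamma}$ noise features attain gain $y_t$, except with probability $\exp(-d^{2\gamma})$. We take a union bound over the $2^n$ sets. A fresh list misses all these features with probability at most $\exp(-d^\gamma)$. So we may assume that $T^0$ attains gain $y_t$ at every rich node.

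Call a split *ordinary* if it cuts off at most $\varepsilon_1n$ observations, with mean above $\theta_t$. The part cut off is not rich, and the other child has a smaller mean than its parent. Consider a fixed rich set whose mean is at most that of the root, and hence bounded away from $1/2$. By Lemma A.3, for $\gamma$ small, an independent noise feature attains $y_t$:

- by some split, with probability at most $d^{-1+4\gamma}$;
- by a split that is not ordinary, with probability at most $d^{-1-c}$.

Follow the chain of rich nodes until the first split that is not ordinary or reuses a feature. Let $j$ be its feature.

If $j$ is new, the node belongs to the tree grown without $j$, which is independent of feature $j$. This case has probability at most $nd^{-1-c}$.

Otherwise $j$ was used exactly once before. That cut is specified by a node of the tree grown without $j$, a direction and a size. There are at most $2n^2$ choices, each attaining the required gain with probability at most $d^{-1+4\gamma}$. Given the observations removed, the order of the remaining ones along $j$ is uniform, and independent of the tree grown from them without $j$. Feature $j$ attains the required gain at a node of that tree with probability at most $nd^{-1+4\gamma}$.

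Summing over $j$ gives $nd^{-c}+2n^3d^{-1+8\gamma}\le d^{-c'}$. Outside this event, all splits of rich nodes are ordinary, as required. ∎

## C Proof of Theorem 3.1 and Theorem 3.2

**The general bound.** Since $pm_1=mp'$ and $(1-p)m_0=m(1-p')$,
$$\sigma^2=m^2p'^2(1-p')^2\Big(\frac{v_1}p+\frac{v_0}{1-p}\Big).$$
Theorem 3.1(i) follows from $\mathcal E\le A/\kappa_0$.

**Deterministic weights.** Rescaling all weights leaves $\mathcal E$ unchanged, so take $m_0=1$ and $m_1=b$. For an unweighted proportion $r$, set $w_r=br+1-r$ and $\theta(r)=br/w_r$. Substituting $a_1=b(\alpha-\Lambda)$ and $a_0=-\Lambda$ in Definition 2.2 gives
$$w_rI(\theta(r))=\sup\{a_1r+a_0(1-r):pe^{a_1}+(1-p)e^{a_0}=1\}=\mathrm{KL}(r,p).$$

Both $\mathrm{KL}(r,p)$ and $w_rD(\theta(r),p')$ vanish at $r=p$, as do their first derivatives. Their second derivatives are $1/(r(1-r))$ and $b^2\psi''(\theta(r))/w_r^3$. Set
$$\omega(r)=\frac{b^2\,r(1-r)\,\psi''(\theta(r))}{w_r^3}.$$
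Then $A=\omega(p)$, and Taylor's formula gives
$$\frac{D(\theta(r),p')}{I(\theta(r))}=\frac{\int_p^r\omega(s)\frac{r-s}{s(1-s)}\,ds}{\int_p^r\frac{r-s}{s(1-s)}\,ds}.\tag{11}$$
This is an average of $\omega$ between $p$ and $r$. Hence $\mathcal E=1$ if $\omega$ is maximal at $p$, and $\mathcal E<1$ if $\omega'(p)$ exists and is nonzero.

**Entropy.** Let $b=1$, so that $\omega(r)=r(1-r)\psi''(r)$. This is constant exactly for the entropy, and then $\mathcal E=1$ for all $p$. If instead $\omega(r_1)<\omega(r_2)$, let $p$ minimize $\omega$ on the segment joining $r_1$ and $r_2$. The average (11) at $r=r_2$ exceeds $\omega(p)$, so $\mathcal E<1$. This proves Theorem 3.1(ii).

For (iii), part (i) shows that $\mathcal E=1$ requires deterministic class weights. For the entropy, $\omega(r)=b/w_r$, whose derivative is nonzero unless $b=1$. ∎

**Gini with unit weights.** We have $A=2p(1-p)$. By Hoeffding (1963, proof of Theorem 1),
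$$\inf_{\theta\ne p}\frac{\mathrm{KL}(\theta,p)}{(\theta-p)^2}=\frac L{1-2p}.$$
The infimum is attained at $\theta=1-p$ if $p\ne1/2$, and equals $2$ if $p=1/2$. Since $\sinh L=(1-2p)/(2p(1-p))$, Theorem 3.2(i) follows.

For $p\le1/2$, the function $\omega(r)=2r(1-r)$ increases on $[0,p]$. So (11) also gives $\kappa^-=\omega(p)=\mathcal E\kappa$, as used in Section B.3.

**Gini with class weights.** Here
$$(\log\omega)'(r)=\frac{1+r-3\theta(r)}{r(1-r)} .$$
This has the sign of $(1+r)w_r-3br$, a polynomial of degree at most two that is positive at $0$ and negative at $1$. So $\omega$ has a single critical point, which is its maximum. That point is $p$ exactly when $3p'=1+p$. This proves (ii).

**Undersampling.** Equation (2) gives $\Lambda(\alpha)=\log(1-p'+p'e^\alpha)$, so $I=\mathrm{KL}(\cdot,p')$. Also $m=p/p'$, so $A=2p'(1-p')^2/(1-p)$. This gives the formula in (iii). Its logarithmic derivative in $L'$ is
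$$\frac1{1+e^{L'}}-\Big(\coth L'-\frac1{L'}\Big).$$
This is strictly decreasing and vanishes at $L^*=0.908\ldots$, which proves (iii).

**Bootstrap.** Let $M(a)=\exp(e^a-1)$. For Poisson(1) weights, (2) implies $pM(\alpha-\Lambda(\alpha))\le1$. Hence $I(1)\le\log(1+\log(1/p))$. The first claim in (iv) follows from $A=2p(1-p)$ and $\kappa\ge(1-p)^2/I(1)$.

For the second, let $\Lambda_*$ and $\kappa_*$ correspond to the bootstrap at proportion $1/2$, so that $M(\alpha-\Lambda_*)+M(-\Lambda_*)=2$. Since $m_0\le1$, we have $M^{m_0}\le1-m_0+m_0M$. Therefore
$$pM(\alpha-\Lambda_*)+(1-p)M(-\Lambda_*)^{m_0}\le1 .$$
For the balanced bootstrap this gives $\Lambda\le\Lambda_*$, and so $\kappa\le\kappa_*$. Since $A=1/(4(1-p))$, we obtain $\mathcal E\ge1/(4\kappa_*)$. ∎

## D Proof of Theorem 3.3

Assume $x_1<z$, the other case being symmetric. Let $\bar\theta=h^{-1}(\mu)$. It takes a value $\bar\theta_-$ to the left of $z$ and $\bar\theta_+$ to the right, with $|\bar\theta_+-\bar\theta_-|\asymp\delta$. The variables $\zeta_i=W_i(Y_i-\bar\theta(X_i))$ are centered given the features. Let $V^*=\{i:X_{i1}\le z\}$.

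By Section B.2, outside a negligible event, the tree has a single split, along feature $1$. Its leaves have weights of order $n$ and values within $\varepsilon\delta$ of $\bar\theta_-$ and $\bar\theta_+$. Let $\widehat V$ be the left leaf. The set $N=\widehat V\triangle V^*$ of misplaced observations is a run of consecutive observations starting at $z$.

**The misplaced observations.** By convexity,
$$w(V)\psi(\theta_V)=\sup_\pi\sum_{i\in V}W_i\{\psi(\pi)+\psi'(\pi)(Y_i-\pi)\}.$$
Suppose $w(N)>0$. Let $a$ be the value of the leaf containing $N$, and $b$ the value of the other leaf. Then $D(\theta_N,a)\le D(\theta_N,b)$. Otherwise, moving $N$ to the other leaf would increase the total of the sums above with $a$ and $b$ held fixed, and the split at $z$ would have a larger gain.

The function $D(\cdot,a)-D(\cdot,b)$ is affine and vanishes at $(a+b)/2+o(\delta)$. So $\theta_N$ is at distance at least $c\delta$ from the value of $\bar\theta$ on $N$, that is,
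$$\Big|\sum_{i\in N}\zeta_i\Big|\ge c\,\delta\,w(N).$$
Let $\Xi$ be the maximum of $|\sum_{i\in V}\zeta_i|-c\delta w(V)/2$ over all runs $V$ starting at $z$, including the empty run. Then $\delta w(N)$ and $|\sum_{i\in N}\zeta_i|$ are both at most $C\Xi$.

On each side of $z$, the steps $\pm\zeta_i-c\delta W_i/2$ are independent and identically distributed. They have bounded variance and negative mean of order $\delta$. A random walk whose steps have mean $-r<0$ and variance $s^2$ has expected maximum at most $s^2/(2r)$ (Kingman, 1962). Hence $\mathbb E\Xi=O(1/\delta)=o(\sqrt n)$.

**Linearization.** Outside the negligible event,
$$T(\mathbf x)-\bar\theta_-=\frac{\sum_{i\in V^*}\zeta_i+O(\Xi)}{w(\widehat V)}.$$
There $w(\widehat V)\ge cn$. Also $w(\widehat V)/n\to mv$ in probability, because $\mathbb E\Xi/\delta=o(n)$. The sum $n^{-1/2}\sum_{i\in V^*}\zeta_i$ is bounded in $L^2$, so the Cauchy–Schwarz inequality gives
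$$\mathbb E\Big|\sqrt n\,(T(\mathbf x)-\bar\theta_-)-\frac1{mv\sqrt n}\sum_{i\in V^*}\zeta_i\Big|\to0 .$$

Take the conditional expectation given the data. This replaces $T$ by $F$, and $\zeta_i$ by
$$m_{Y_i}(Y_i-\bar\theta_-)=\{m_1(1-\bar\theta_-)+m_0\bar\theta_-\}\,(Y_i-\mu(\mathbf x)).$$
The factor in braces tends to $mp'(1-p')/(p(1-p))=m/h'(p')$. The delta method now gives
$$\sqrt n\,\big(\widehat\mu(\mathbf x)-\mu(\mathbf x)\big)=\frac1{v\sqrt n}\sum_{i\in V^*}(Y_i-\mu(\mathbf x))+o_{\mathbb P}(1),$$
and the Lindeberg theorem concludes. ∎
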